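# How the scanning order determines the size of the scalable kernel convex hull in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** The scalable kernel convex hull compresses a training set by scanning its points and keeping those whose squared kernel distance from the current convex hull exceeds ε. The points are first sorted by decreasing distance from the center of their minimum enclosing ball. We ask what this sorting does to the size of the hull. For the Gaussian kernel of fixed width, data in the unit cube of fixed dimension $d$, and small ε, we give the answer up to constant factors. For $n$ independent points with a density bounded above and away from zero, and $n$ large, the sorted scan accepts $\Theta(\min\{n,\varepsilon^{-(d+1)/4}\})$ points in expectation. No order on any data set is worse by more than a constant factor. The unsorted scan of the same sample keeps $\Theta(\min\{n,\varepsilon^{-d/4}\})$ points, which is optimal. On worst-case data, random shuffling loses exactly a factor $\sqrt{\log(2+n\varepsilon^{d/4})}$, until the bound $\min\{n,\varepsilon^{-(d+1)/4}\}$ is reached. We also obtain the corresponding rates for Matérn kernels of smoothness $\nu>1$, $\nu\ne2$.

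**Keywords** Scalable kernel convex hull · Support vector machine · Random order · Convexified packing

## 1 Introduction

Kernel support vector machines (SVMs) are expensive to train on large data such as network traffic. One remedy is to replace each class by a subset whose convex hull in the kernel space approximately contains the class. Nandan et al. [1] introduced such subsets as approximate extreme points. Gu et al. [2] use them, under the name scalable kernel convex hull, in the online classifier SKCHO-SVM.

Both works sort the points by decreasing distance from the center of the minimum enclosing ball and then test them one by one. The idea is natural, since outer points seem the most likely to cover inner ones. The claims of [2] on training time and class balance both depend on the resulting hull being small. However, its size is only measured experimentally, and the effect of sorting is not examined.

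In this study we determine that effect. Our results concern data in the unit cube of fixed dimension, a fixed kernel and small ε. For the Gaussian kernel they are as follows.

1. Every scan accepts $O(\varepsilon^{-(d+1)/4})$ points. A coarse-to-fine scan with $O(\log\log(1/\varepsilon))$ passes keeps $O(\varepsilon^{-d/4})$ points on every data set.
2. We find the worst-case expected size under random shuffling. The lower bound applies to the number of insertions made by any method that maintains a hull at all times.
3. On independent samples with a density bounded above and away from zero, the unsorted scan is optimal up to a constant factor.
4. On large samples of the same kind, the sorted scan attains the worst-case bound. When $\varepsilon^{-d/4}\ll n\ll\varepsilon^{-(d+1)/4}$, it keeps almost all points, while the unsorted scan discards almost all.

Section 2 reviews related works. Section 3 defines the scans and constructs the main tool. Section 4 proves the size bounds, Sect. 5 compares them, and the last section concludes.

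## 2 Related works

A convex body of bounded diameter in $\mathbb R^D$ can be approximated within distance δ using $O(\delta^{-(D-1)/2})$ points [3, 4]. This underlies the coresets of [5]. After lifting the data to a paraboloid, it also suggests the offline rate $\varepsilon^{-d/4}$, which we do not regard as the new part of our results. Blum et al. [6] give bicriteria algorithms for the smallest approximate hull.

The closest work is that of Blum et al. [7], who study the same acceptance rule in Euclidean space under random order. By counting records, they prove that it keeps $O(\log n)$ points on a line. In the plane they add deletions to the rule, and they give no bound for the insertion-only rule beyond one dimension.

The accepted points form a convexly separated sequence in the sense of Artstein et al. [8], who compare such sequences with ordinary packings on a logarithmic scale. Ordinary packing, as used for kernel dictionaries in [9], bounds our scans by $O(\varepsilon^{-d/2})$. Theorem 1 lowers this exponent for every $d\ge2$. Dictionaries based on the linear span [9, 10] use a different criterion. We know of no earlier result on how the order affects the size of a kernel convex hull.

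Our proofs borrow separating functionals from [8], record counting from [7], the idea of a fixed net of tests from [3, 4], and the Caro–Wei weighting $1/(1+\text{degree})$ [11].

## 3 Scanning orders for the scalable kernel convex hull

### 3.1 Scalable kernel convex hull

Let $\Omega=[0,1]^d$. Let $K(x,y)=\langle\phi(x),\phi(y)\rangle$, with $K(x,x)=1$, be one of the following kernels:

- the Gaussian kernel $\exp(-|x-y|^2/2\sigma^2)$, for which we put $s=2$;
- a Matérn kernel of smoothness $\nu>1$, $\nu\neq2$, for which we put $s=\min\{\nu,2\}$.

Write
$$\delta=\sqrt\varepsilon,\qquad \rho=\delta^{1/s},\qquad \theta=1-\frac1s,\qquad N_-=\rho^{-d},\qquad N_+=N_-\delta^{-\theta}=\frac1{\rho^{d-1}\delta}.$$
For the Gaussian kernel, $N_-=\varepsilon^{-d/4}$, $N_+=\varepsilon^{-(d+1)/4}$ and $\theta=1/2$.

The symbols $\lesssim$, $\asymp$, $C$ and $c$ involve constants depending only on $d$, on $K$ and, where there is one, on the sampling density. Lemma 2 and Theorem 1 hold for all $0<\delta\le2$. Elsewhere δ is smaller than such a constant.

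**Definition 1 (hull).** A data set $X$ is a list of $n$ points of Ω, with repetitions allowed. Put $\Delta(x,S)=\operatorname{dist}(\phi(x),\operatorname{conv}\phi(S))$ and $\Delta(x,\emptyset)=\infty$. A subset $S\subseteq X$ is a *δ-hull* if $\Delta(x,S)\le\delta$ for all $x\in X$.

This is the scalable kernel convex hull of [2] with threshold ε.

**Definition 2 (scan).** A *scan* starts from $S=S_0\subseteq X$ and visits the points in some order. It *accepts* $x$, adding it to $S$, if $\Delta(x,S)>\delta$. Its output is a δ-hull.

In the *sorted scan*, $S_0$ consists of the points on the boundary of the minimum enclosing ball of $\phi(X)$. The other points are visited by decreasing distance from its center, with ties broken arbitrarily. This is Steps 2–5 of Algorithm 1 in [2], applied to one class.

**Lemma 1.** There is a constant $B\ge1$ with the following properties.

(a) If $\|w\|\le1$, then $f=\langle w,\phi(\cdot)\rangle$ is continuously differentiable, $|\nabla f|\le B$, and for $x,y\in\Omega$,
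$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le B|y-x|^s.$$

(b) Let μ be a probability measure on Ω, let $x\in\Omega$, and put $D=\|\int\phi\,d\mu-\phi(x)\|$. Then for all $t>0$,
$$\Big|\int(y-x)\,d\mu(y)\Big|\le BD,\qquad \mu\{y:|y-x|\ge t\}\le BDt^{-s}.$$

*Proof.* Write $z=y-x$.

(a) Realize $\phi(x)$ as $e^{i\langle\omega,x\rangle}$ in $L^2(\lambda)$, where the spectral density λ is Gaussian or is $\asymp(1+|\omega|^2)^{-\nu-d/2}$. Its second moment is finite, so φ is continuously differentiable with bounded derivative. The squared norm of the Taylor remainder is at most
$$C\int\min\{|\omega|^2|z|^2,|\omega|^4|z|^4\}\,\lambda(\omega)\,d\omega\lesssim|z|^{2s},$$
as one sees by splitting the integral at $|\omega|=1/|z|$.

(b) Every $F$ in the reproducing kernel space satisfies $|\int F\,d\mu-F(x)|\le\|F\|D$.

For the Gaussian kernel, $F=K(x,\cdot)$ gives $\int|z|^2d\mu\lesssim\int(1-K)\,d\mu\le D$, and Markov's inequality gives the tail bound. The function $z_iK(x,y)=\sigma^2\partial_{x_i}K(x,y)$ has norm σ and differs from $z_i$ by at most $1-K$. This bounds the mean.

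For a Matérn kernel, the space is $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm [12, Ch. 10]. Smooth cutoffs of $z_i$ bound the mean, and a cutoff of $|z|^2$ bounds the tail when $\nu>2$. When $\nu<2$, take $F(y)=\chi(z/t)$, where χ is smooth, supported in the open unit ball, and $0\le\chi\le\chi(0)=1$. Then $\|F\|\lesssim t^{-\nu}$ for $t\le\sqrt d$, and $\mu\{|z|\ge t\}\le1-\int F\,d\mu$. For $t>\sqrt d$ the tail is empty. ■

### 3.2 Construction of the scores

Suppose that $x$ is accepted when the current set $S$ is nonempty. Let $w$ be the unit vector pointing to $\phi(x)$ from the nearest point of $\operatorname{conv}\phi(S)$. We call $f=\langle w,\phi(\cdot)\rangle$ the *witness* of $x$. Every previously visited point is within δ of the current hull, so
$$f(y)<f(x)-\delta\quad(y\in S),\qquad f(y)<f(x)\quad(y\text{ visited before }x).\tag{1}$$

We replace the witnesses by a fixed finite family of functions. Put
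$$r_0=\Big(\frac{\delta}{17dB}\Big)^{1/s},\qquad r_j=2^jr_0,\qquad A_j=16Br_j^{s-1},\qquad \kappa=\frac{\delta}{r_0^2}.$$
For each $j$ with $r_j\le1$, partition Ω into $q_j=\lceil1/r_j\rceil^d$ equal cubes, called *$j$-cubes*.

Let $a=\nabla f(x)$ and $\alpha=\|a\|_\infty$. Call $x$ *flat* if $\alpha<A_0$, and *of level $j$* if $A_j\le\alpha<A_{j+1}$. In the latter case $\alpha<2A_j$, and $r_j\le1$ because $\alpha\le B$.

If $x$ is flat and $y$ lies in the same 0-cube, Lemma 1(a) gives $f(y)-f(x)\ge-17dBr_0^s=-\delta$. By (1), $y\notin S$. Thus at most $q_0\lesssim N_-$ accepted points are flat.

**Lemma 2.** Each $j$-cube $Q$ has a family of at most $C2^{j(d-1)}$ functions, called *scores*, which does not depend on the data. Each accepted $x\in Q$ of level $j$, with witness $f$, can be assigned to a score ψ of $Q$ so that the following hold.

(i) If $y\in Q$ and $f(y)\le f(x)-\delta$, then $\psi(y)\le\psi(x)-\delta/10$.

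(ii) If $y\in Q$, $k\ge1$ and $f(y)\le f(x)+k\delta$, then $\psi(y)\le\psi(x)+4k\delta$.

(iii) At most $21\cdot2^{js}$ points are assigned to one score.

(iv) For some coordinate $i$ and sign, $f(y)>f(x)$ whenever $y\in\Omega$ and $z=y-x$ satisfies $r_j/2\le\pm z_i\le r_j$ and $|z'|<r_j/(4\sqrt d)$. Here a prime denotes deletion of coordinate $i$.

*Proof.* Choose $i$ and the sign so that $a_i=\pm\alpha$. Put $u=\langle a,z\rangle$ and suppose $|z_i|\le r_j$.

If $|z_i|>2\sqrt d\,|z'|$, then $|u|\ge\alpha|z_i|/2$, $u$ has the sign of $\pm z_i$, and $|z|\le2|z_i|$. Hence
$$B|z|^s\le4Br_j^{s-1}|z_i|\le|u|/2.$$
With Lemma 1(a), this proves (iv). Otherwise $|z|^2\le5d|z'|^2$, and
$$B|z|^s\le Br_0^s+Br_0^{s-2}|z|^2\le\delta/2+\kappa|z'|^2.$$

Put $v=f(y)-f(x)+\delta/2$. In both cases Lemma 1(a) gives $u-|u|/2\le v+\kappa|z'|^2$. Therefore
$$u\le\max\{2v,2v/3\}+2\kappa|z'|^2.\tag{2}$$

The scores of $Q$ are the functions
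$$\psi(y)=\pm A_jy_i-3\kappa|y'-p|^2,$$
for all $i$, both signs, and all $p\in\frac{r_0}{12\sqrt d}\mathbb Z^{d-1}$ within distance $r_j$ of the projection of $Q$. There are at most $C2^{j(d-1)}$ of them.

Let $\eta=A_j/\alpha\in(1/2,1]$ and $p^*=x'+\eta a'/(6\kappa)$. Choose a lattice point $p$ with $|p-p^*|\le r_0/12$. Since $A_j\le2^{j(s-1)}\delta/(dr_0)$, we have
$$|p-x'|\le2^{j(s-1)}r_0/4\le r_j.\tag{3}$$
So $p$ is admissible, and we assign $x$ to the corresponding score. Expanding and using (2), for $y\in Q$,
$$\begin{aligned}\psi(y)-\psi(x)&=\eta u-2\kappa|z'|^2+\big(6\kappa\langle p-p^*,z'\rangle-\kappa|z'|^2\big)\\&\le\eta\max\{2v,2v/3\}+\delta/16.\end{aligned}$$
In case (i), $v\le-\delta/2$, so the last line is at most $-\delta/6+\delta/16<-\delta/10$. In case (ii) it is at most $(2k+1)\delta+\delta/16\le4k\delta$.

By (1) and (i), successive points assigned to ψ increase its value by at least $\delta/10$. The linear term of ψ varies on $Q$ by at most $A_jr_j\le2^{js}\delta$. At an assigned point, (3) bounds the quadratic term by $2^{2j(s-1)}\delta\le2^{js}\delta$. The assigned values therefore lie in an interval of length $2\cdot2^{js}\delta$, which proves (iii). ■

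Level $j$ has $\lesssim2^{-j}N_-$ scores in total. We will also use the estimate
$$\sum_{j\ge0}2^{-j}\min\{2^{js},k+j\}\lesssim k^\theta\qquad(k\ge1),\tag{4}$$
which follows by splitting the sum at $2^{js}=k$.

### 3.3 Algorithm description

The following alternative to sorting uses only the original acceptance test.

**Algorithm 1: Coarse-to-fine scan**

- Step 1. Put $k_t=2^{(3/2)^t-1}$, and let $T$ be the least $t$ with $k_t\delta\ge2$.
- Step 2. Let $S$ consist of one point of $X$.
- Step 3. For $t=T-1,\dots,0$, scan $X$ in any order, starting from $S$, with tolerance $k_t\delta$.

Since $k_0=1$, the output is a δ-hull. The number of passes is $T=O(\log\log(1/\varepsilon))$.

## 4 Hull size analysis

**Theorem 1 (arbitrary order).** If $S_0$ is a $k\delta$-hull of $X$ with $k\ge1$, every scan from $S_0$ accepts $\lesssim N_-k^\theta$ points. Consequently, every scan from any initial set accepts $\lesssim N_+$ points, and Algorithm 1 outputs $\lesssim N_-$ points.

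*Proof.* Let $x$ be the first point assigned to a score ψ, and let $f$ be its witness. Every $y\in X$ satisfies $f(y)\le\max_{S_0}f+k\delta\le f(x)+k\delta$. By Lemma 2(ii), all later points assigned to ψ have value at most $\psi(x)+4k\delta$. So ψ receives at most $40k+1$ points. By Lemma 2(iii) and (4), the total is
$$\lesssim N_-+N_-\sum_j2^{-j}\min\{2^{js},k\}\lesssim N_-k^\theta.$$

Any single point is a 2-hull, so $k=2/\delta$ gives the second claim.

Pass $t$ of Algorithm 1 starts from a $k_{t+1}\delta$-hull, and $k_{t+1}/k_t=(2k_t)^{1/2}$. It therefore accepts $\lesssim(k_t\delta)^{-d/s}k_t^{\theta/2}\le N_-k_t^{-1/4}$ points. These bounds sum to $O(N_-)$. ■

Call a point *new* if its distance Δ from the set of all its predecessors exceeds δ. A method that holds a δ-hull of the points seen so far after every arrival must insert every new point. This remains true if it has unlimited memory and may delete points.

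**Theorem 2 (random order).** Put
$$L=\log_2(2+n/N_-),\qquad \Lambda=\min\{n,\;N_-L^\theta,\;N_+\}.$$

(a) For every $X$, the scan from $S_0=\emptyset$ in uniformly random order accepts $\lesssim\Lambda$ points in expectation.

(b) For every $n$, there is a data set that has $\gtrsim\Lambda$ new points in expectation in uniformly random order. There is also an ordered data set with $\gtrsim\min\{n,N_+\}$ new points.

*Proof.* (a) Fix a score ψ of a $j$-cube $Q$ containing $n_Q$ data points. Consider the running maximum of ψ over the visited points of $Q$. By (1) and Lemma 2(ii), each point assigned to ψ is within $4\delta$ of this maximum when it is visited. Hence at most 41 points are assigned while the maximum keeps one value.

The $t$-th point of $Q$ raises the maximum with probability at most $1/t$. The expected number of points assigned to ψ is thus at most
$$41\sum_{t\le n_Q}\frac1t\le41\log_2(1+n_Q).\tag{5}$$
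By concavity, the average of $\log_2(1+n_Q)$ over the $j$-cubes is at most $\log_2(1+n/q_j)\le L+jd$. Lemma 2(iii) and (4) now give the bound $N_-L^\theta$. The bound $n$ is trivial, and the bound $N_+$ is Theorem 1.

(b) Put $B'=sB/(s-1)$. Fix $\Gamma\ge2$ with $\Gamma^s>4B'$, and put $r=\Gamma\rho$.

If $n<N_-$, take $\gtrsim n$ points of a grid of spacing $r$ and pad the list with copies. By Lemma 1(b), the first copy of each point has $\Delta\ge r^s/B>\delta$ in any order. So assume $n\ge N_-$.

*Construction.* For an integer $1\le m\le(2\Gamma)^{-s}/\delta$, put $R=rm^{1/s}\le1/2$ and $h=R/m$. The *sites* are
$$(y',\,2Rb+lh),\qquad y'\in r\mathbb Z^{d-1}\cap[0,1]^{d-1},\quad0\le b<\lfloor1/(2R)\rfloor,\quad0\le l<m.$$
We call the integer $b$ the *stack* and the integer $l$ the *layer*. The number of sites is $\asymp r^{-(d-1)}m/R\asymp N_-m^\theta$.

The *cone* of a site $x$ in layer $l$ consists of the sites $y$ of the same stack that lie in a layer $l+i$, $i\ge1$, and satisfy $|y'-x'|\le ir$.

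*A site that arrives before its whole cone is new.* Suppose not. Then some μ supported on its predecessors has $D\le\delta$. Each predecessor $y$ satisfies, with $z=y-x$,
$$z_d\le-h+\frac{2h}{r}|z|\,\mathbf 1_{\{|z|\ge r\}}+|z|\,\mathbf 1_{\{|z|\ge R\}}.\tag{6}$$
Indeed, there are four cases:

- In a lower layer of the same stack, $z_d\le-h$.
- In the same layer of that stack, $z_d=0$ and $|z|\ge r$.
- In layer $l+i$ of that stack, $z_d=ih$ and $|z|>ir$.
- In another stack, $|z|\ge R\ge r$.

Lemma 1(b) gives $\int z_d\,d\mu\ge-B\delta$. Integrating its tail bound gives $\int|z|\mathbf 1_{\{|z|\ge t\}}d\mu\le B'\delta t^{1-s}$. Moreover, $\delta r^{-s}=\Gamma^{-s}$ and $\delta\le\delta R^{1-s}=h\Gamma^{-s}$. Integrating (6) therefore yields
$$h\le B\delta+2hB'\delta r^{-s}+B'\delta R^{1-s}\le4B'\Gamma^{-s}h<h,$$
a contradiction.

*Fixed order.* Take the largest admissible $m$ and list the sites by increasing layer. All $\asymp N_+$ of them are new. Truncate or pad the list to length $n$.

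*Random order.* Take $m=\lfloor\min\{L,(2\Gamma)^{-s}/\delta\}\rfloor$, and include $2^{m-1-l}$ copies of each site in layer $l$. This uses at most $(2/r)^d2^{m-2}\le N_-2^{L-2}\le n$ points. Pad with copies of a site in layer 0, which belongs to no cone.

The total multiplicity of the cone of $x$ is at most $\sum_{i\ge1}(2i+1)^{d-1}2^{-i}\le C$ times that of $x$. So a copy of $x$ precedes its whole cone with probability at least $1/(1+C)$. The expected number of new points is $\gtrsim N_-m^\theta\gtrsim\Lambda$. ■

In the next two theorems, $x_1,\dots,x_n$ are independent, with a common density on Ω that is bounded above and away from zero.

**Theorem 3 (unsorted scan).** The scan from $S_0=\emptyset$ in the order $x_1,\dots,x_n$ keeps $\asymp\min\{n,N_-\}$ points in expectation. The smallest δ-hull has expected size of the same order.

*Proof.* By Lemma 1(b), every data point is within $(2B)^{1/s}\rho$ of a point of any δ-hull. Partition Ω into $\lceil1/\rho\rceil^d$ equal cubes. Each hull point serves $O(1)$ cubes, and the expected number of occupied cubes is $\gtrsim\min\{n,N_-\}$. This is the lower bound.

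For the upper bound, put $n_1=\lceil\delta^{-d-1}\rceil$ and first consider times after $n_1$. Except with probability $\lesssim\delta^{-d}e^{-c/\delta}$, every point of Ω is within $\delta/B$ of one of the first $n_1$ points. In that case the set held at time $n_1$ is a $2\delta$-hull of $X$, and Theorem 1 allows $\lesssim N_-$ further acceptances. The exceptional event contributes $\lesssim N_+\delta^{-d}e^{-c/\delta}\lesssim1$.

Up to time $n_1$, the flat points contribute $\lesssim N_-$. Suppose $x_t$ is accepted at level $j$ and is at distance at least $2r_j$ from $\partial\Omega$. By (1) and Lemma 2(iv), one of $2d$ cylinders determined by $x_t$ contains no earlier point. These cylinders lie in Ω and have volume $\gtrsim r_j^d$. The probability of this event is at most $2d(1-cr_j^d)^{t-1}$. Summing over $t$ and $j$ gives $\lesssim\sum_jr_j^{-d}\lesssim N_-$.

The remaining points of level $j$ lie in $\lesssim r_j^{-(d-1)}$ cubes, which have $\lesssim\rho^{-(d-1)}$ scores. The first $n_1$ points are exchangeable, so (5) allows $\lesssim\log(1/\delta)$ expected assignments per score. There are $\lesssim\log(1/\delta)$ levels, and $\rho^{-(d-1)}\log^2(1/\delta)\lesssim N_-$. ■

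**Theorem 4 (sorted scan).** Let $M$ be the number of points accepted by the sorted scan, not counting $S_0$. There is $n_0$, independent of ε, such that
$$\mathbb EM\asymp\min\{n,N_+\}\qquad(n\ge n_0).$$
For the Gaussian kernel, $\mathbb EM/n\to1$ whenever $n\to\infty$ and $n/N_+\to0$.

*Proof.* The upper bound follows from Theorem 1.

The center $w$ of the enclosing ball lies in the convex hull of $\phi(X)$. Hence it lies in the compact set $\mathcal W$ of all $\int\phi\,d\mu$, with μ a probability measure on Ω. Put $g_w=-\langle w,\phi(\cdot)\rangle$. Since $\|\phi(x)-w\|^2=1+\|w\|^2+2g_w(x)$, the scan proceeds by decreasing $g_w$, and $S_0$ consists of its maximizers on $X$.

*Step 1: the sorting key has a uniformly nonzero gradient on a set of positive probability.* Write $K(x,y)=\Phi(|x-y|)$, where $\Phi'<0$ on $(0,\infty)$. The derivative of $g_w$ at the origin in direction $(1,\dots,1)$ is
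$$\int_{y\ne0}\Phi'(|y|)\,\frac{y_1+\dots+y_d}{|y|}\,d\mu(y).$$
This is negative unless μ is the point mass at the origin, in which case $g_w(x)=-\Phi(|x|)$. Thus $\nabla g_w\ne0$ on a nonempty open subset of Ω. For the Gaussian kernel $g_w$ is real analytic, so this holds almost everywhere.

Define
$$U_\gamma(w)=\{x\in\Omega:|\nabla g_w(x)|>\gamma,\ g_w(x)<\max_\Omega g_w-\gamma\},\qquad\beta(\gamma)=\inf_{w\in\mathcal W}\mathbb P\big(x_1\in U_\gamma(w)\big).$$
As $\gamma\downarrow0$, these sets eventually contain every interior point with nonzero gradient. By Lemma 1(a), $U_\gamma(w)\subseteq U_{\gamma/2}(\tilde w)$ for all $\tilde w$ near $w$. Compactness of $\mathcal W$ gives $\beta(\gamma)>0$ for small γ. For the Gaussian kernel it gives $\beta(\gamma)\to1$. Fix γ with $\beta(\gamma)>0$, and assume $\delta\le\gamma/6$.

*Step 2: every point has a representative in a thin slab.* Put $C_1=(3B)^{1/s}$. For each $x\in X$ there is an output point $\pi(x)$ with
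$$|\pi(x)-x|\le C_1\rho,\qquad0\le g_w(\pi(x))-g_w(x)\le3\delta.\tag{7}$$
For an output point, take $\pi(x)=x$. Otherwise some μ on the current set has $D\le\delta$. Because the scan is sorted, $g_w(y)-g_w(x)$ is nonnegative on the support of μ, and its integral is at most δ. By Markov's inequality and Lemma 1(b), each condition in (7) fails on mass at most $1/3$. So some point satisfies both.

*Step 3: leaving one point out.* Let $w_i$ be the center computed without $x_i$, and put $g_i=g_{w_i}$. Let $G_i$ be the event that $x_i\in U_\gamma(w_i)$ and that every point of Ω is within $\gamma/(2B)$ of one of the other sample points. Since $x_i$ is independent of $w_i$,
$$\mathbb P(G_i)\ge(1-o(1))\beta(\gamma)\qquad(n\to\infty),$$
uniformly in δ.

On $G_i$ we have $\max_{j\ne i}g_i(x_j)>g_i(x_i)+\gamma/2$. Thus $\phi(x_i)$ lies inside the enclosing ball of the other points, and $w=w_i$. By (7), also $\pi(x_i)\notin S_0$.

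Let $D_i$ count the indices $j\ne i$ with
$$|x_j-x_i|\le2C_1\rho,\qquad|g_i(x_j)-g_i(x_i)|\le3\delta.\tag{8}$$
On $G_i$, at most $1+D_i$ data points have the representative $\pi(x_i)$. Therefore
$$M\ge\sum_{i=1}^n\frac{\mathbf 1_{G_i}}{1+D_i}.\tag{9}$$

Condition on all points except $x_i$, and fix $j$. Any two positions $x,\tilde x\in U_\gamma(w_i)$ of $x_i$ that satisfy (8) obey $|\tilde x-x|\le4C_1\rho$. By Lemma 1(a), they also obey
$$|\langle\nabla g_i(x),\tilde x-x\rangle|\le6\delta+B(4C_1\rho)^s\lesssim\delta.$$
These positions therefore have volume $\lesssim\rho^{d-1}\delta/\gamma=1/(\gamma N_+)$. It follows that $\mathbb E[\mathbf 1_{G_i}D_i]\le Cn/(\gamma N_+)$.

By the Cauchy–Schwarz inequality,
$$\mathbb P(G_i)^2\le\mathbb E\Big[\frac{\mathbf 1_{G_i}}{1+D_i}\Big]\,\mathbb E\big[\mathbf 1_{G_i}(1+D_i)\big].$$
Substituting into (9) gives
$$\mathbb EM\ge\frac{(1-o(1))\,\beta(\gamma)^2\,n}{1+Cn/(\gamma N_+)}.$$
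This proves the first claim. For the second, take the limit with γ fixed and then let $\gamma\downarrow0$. ■

## 5 Comparison of scanning orders

We report no experiments. Table 1 collects the proved rates for the Gaussian kernel.

**Table 1** Number of selected points up to constant factors, in expectation where random. "Sample" refers to the model of Theorems 3 and 4. The sorted row assumes $n\ge n_0$ and excludes $S_0$.

| Selection | Data | Size |
|---|---|---|
| Smallest hull | sample | $\min\{n,\varepsilon^{-d/4}\}$ |
| Algorithm 1 | worst case | $\min\{n,\varepsilon^{-d/4}\}$ |
| Unsorted scan | sample | $\min\{n,\varepsilon^{-d/4}\}$ |
| Shuffled scan | worst case | $\min\{n,\ \varepsilon^{-d/4}\sqrt{\log(2+n\varepsilon^{d/4})},\ \varepsilon^{-(d+1)/4}\}$ |
| Sorted scan | sample | $\min\{n,\varepsilon^{-(d+1)/4}\}$ |
| Worst order | worst case | $\min\{n,\varepsilon^{-(d+1)/4}\}$ |

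### 5.1 Class imbalance

Consider the Gaussian kernel and two classes sampled as in Theorems 3 and 4, whose sizes both satisfy $N_-\ll n\ll N_+$. The unsorted scan reduces both classes to expected size $\asymp N_-$, so it balances them up to a constant factor. The sorted scan keeps a fraction $1-o(1)$ of each class, so it preserves their imbalance. In this range, the balancing effect described in [2] is a real property of the smallest hull, but sorting removes it.

### 5.2 Other kernels

Some smoothness is necessary for the order to matter. For a Matérn kernel with $\nu<1$, we have $\|\phi(x)-\phi(y)\|\lesssim|x-y|^\nu$, so accepted points are $\gtrsim\delta^{1/\nu}$ apart. The bump argument of Lemma 1(b) still applies, and places every data point within $C\delta^{1/\nu}$ of any δ-hull. Every scan therefore accepts at most a constant times the size of the smallest hull.

For the linear kernel, Lemma 2 applies with $B=1$ and $s=2$. Every witness has $|a|=1$, so for small δ no point is flat and only $O(1)$ levels occur, all with $r_j\asymp1$. By (5), the random-order scan accepts $O(\delta^{-(d-1)/2}\log(1+n))$ points in expectation. This extends the one-dimensional bound of [7], in expectation, to data in the unit cube of any fixed dimension.

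## 6 Conclusion

In this study we determined how the scanning order affects the size of the scalable kernel convex hull. A sorted scan never sees points ahead of its moving front, so it must place a representative in every slab of width ρ and thickness of order δ, rather than in every cube of side ρ. On large samples with a density bounded above and away from zero, this costs a factor $\varepsilon^{-1/4}$ for the Gaussian kernel, and omitting the sort removes the loss.

Our constants depend on the dimension and the kernel width, so the theorems do not predict the size of the effect on the twelve-dimensional traffic data of [2]. We have not studied classifier accuracy, the margin test used in the online stage of SKCHO-SVM, or the borderline kernels $\nu=1$ and $\nu=2$.
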